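\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\p}{\mathtt{p}}
\newcommand{\q}{\mathtt{q}}

\begin{document}
\title{Limit Credences for Deterministic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Convergence Law for Propositional Dynamic Logic}
\institute{}
\maketitle

\begin{abstract}
In Logan's logic PEDAL, an agent is indifferent between the program valuations she does not distinguish. We determine what this commits her to on large machines. Suppose her finitely many atomic programs are total and deterministic, the state descriptions that occur have positive limiting frequencies, and she has fixed joint credences in finitely many Boolean Hoare triples about atomic programs. Then her credence in every formula of PDL with the universal modality converges as the machine grows. For algebraic data the limit has a closed form, it is computable to any precision, and it is decidable whether it is $0$ or $1$. The underlying theorem is a convergence law for PDL on random deterministic automata, with no exception for critical parameters.
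\end{abstract}

\section{Introduction}

We work in PDL$^\Box$, propositional dynamic logic \cite{HKT} with a universal modality. Starting from finitely many atomic formulas $A$ and atomic programs $\p_1,\dots,\p_k$, where $k\geq1$, its formulas and programs are
\[
\gamma::=A\mid\bot\mid\neg\gamma\mid\gamma\lor\gamma\mid\Box\gamma\mid\langle\pi\rangle\gamma
\qquad
\pi::=\p_i\mid\pi;\pi\mid\pi\cup\pi\mid\pi^*\mid{?\gamma}.
\]
Programs have their usual relational meaning, $\Box\gamma$ says that $\gamma$ holds at all states, and $\Diamond$ is $\neg\Box\neg$. Fix a set $\Lambda$ of truth assignments to the atomic formulas, called \emph{labels}. A \emph{machine} is a set of states $v$, each with a label $\lambda v$, together with total functions $f_1,\dots,f_k$ interpreting the atomic programs. We call $f_i(v)$ the \emph{$i$-child} of $v$, and $v$ an \emph{$i$-parent} of $f_i(v)$.

Logan's PEDAL \cite{Logan} adds an agent who knows the states and their labels but not the programs. A PEDAL-model divides the program valuations into finitely many cells and spreads a given probability evenly over each. The agent's credence $\mu(s,\gamma)$ is the resulting probability that $\gamma$ holds at $s$.

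The even spreading leaves no trace in PEDAL's axioms, because cells of positive probability can always be split into singletons. It matters once the cells record only distinctions the agent really draws. Her credences about the parts of a program then fix a single credence about the whole. That number depends on the size of the machine, which is usually enormous and not exactly known. We show that for deterministic components, and under the assumptions set out next, it has a computable limit.

\section{A Motivating Example}

Logan's agent, Anne, is handed a very large machine on half of whose states $A$ holds. All she knows about $\p$ and $\q$ is that they are total and deterministic. How confident should she be of the following claims?
\begin{enumerate}[(i)]
\item \texttt{while} $A$ \texttt{do} $\p$ halts from every state.
\item \texttt{while} $A$ \texttt{do} $(\p;\q)$ halts from every state.
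\item \texttt{while} $A$ \texttt{do} $(\p;\p)$ halts from every state.
\item Some sequence of calls leads from the present state to one where the first loop runs forever. In symbols, $\langle(\p\cup\q)^*\rangle[\p^*]A$.
\end{enumerate}
If every call drew a fresh random state, as in probabilistic PDL \cite{Kozen}, all three loops would halt with probability one. But Anne's programs are fixed, and she merely does not know which they are. Her credences tend to $\frac12$, $\frac12$, $\frac13$ and a transcendental number $0.4434\ldots$, as we verify in the last section.

In general Anne knows something. Call $\Box(A\to[\p_i]B)$ a \emph{triple} when $A$ and $B$ are Boolean. \textbf{We prove that if Anne's programs are total and deterministic, the labels have positive limiting frequencies, and her cells have fixed probabilities and are determined by the truth values of finitely many triples, then her credence in every PDL$^\Box$-formula converges. For algebraic data one can compute the limit to any precision and decide whether it is $0$ or $1$.}

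Defining credences as such limits is the random-worlds method \cite{BGHK}. For uniformly random \emph{relations}, PDL falls under the zero-one law for fixed-point logic \cite{BGK}. For sparser random Kripke structures, Lopuha\"a-Zwakenberg \cite{LZ} proves limit laws for LTL and, for large enough parameters, CTL. The closest result to ours is Lynch's convergence law for first-order logic on random unary functions \cite{Lynch}. From Lynch's work, as do the authors of \cite{ABL}, we take the idea of examining the neighbourhoods of short cycles.

Iteration takes us beyond such local arguments. Claim (iv) is almost surely false on the infinite random tree, where regular properties have computable algebraic probabilities \cite{NPS}. On a finite machine it turns on a few states far from the present one. Nor can we set critical parameters aside, as is often done in limit laws. A deterministic program has exactly one successor at each state, so $\p^*$ is critical whatever the parameters are. Our method is to describe formulas by local colouring rules, as Woods \cite{Woods} does for trees, and to count all the colourings that obey a rule. The counts show that a definable set has either bounded or linear size, and that the short cycles, with the trees attached to them, determine which.

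\section{Reasoning About Large Machines}

\begin{definition}
A \emph{prior} consists of a probability vector $a$ on $\Lambda$ with positive entries and stochastic matrices $P_1,\dots,P_k$ on $\Lambda$. Random machines $\M_n$ \emph{realize} it if:
\begin{itemize}
\item $\M_n$ has $n$ states with fixed labels, $n_\alpha$ of them labelled $\alpha$, and $n_\alpha/n\to a_\alpha$;
\item the values $f_i(v)$ are independent, with $\PP(f_i(v)=u)=P^n_i(\lambda v,\lambda u)/n_{\lambda u}$;
\item the stochastic matrices $P^n_i$ tend to $P_i$ and have the same zero entries as $P_i$.
\end{itemize}
\end{definition}

We write \emph{whp} for `with probability tending to one'. Random numbers $N_n$ are \emph{tight} if $\lim_{r\to\infty}\limsup_n\PP(N_n>r)=0$.

Anne's models are built on labelled state sets of this sort. Given finitely many triples, her cells group the tuples $(f_1,\dots,f_k)$ according to which triples are true. All other valuations form one cell of probability zero.

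\begin{lemma}\label{cells}
If a cell is nonempty for large $n$, its uniform distribution is at total variation distance $o(1)$ from a sequence realizing a prior. The entries of that prior are rational functions of $a$.
\end{lemma}
\begin{proof}
The triples true in the cell say exactly that the $i$-child of a state labelled $\alpha$ has its label in some nonempty set $\Lambda_{i,\alpha}$. The uniform distribution on the tuples obeying these conditions realizes the prior in which $P_i(\alpha,\cdot)$ is $a$ conditioned on $\Lambda_{i,\alpha}$. Since the cell is nonempty, every other triple is violated by some permitted pair of labels. It therefore fails whp. \qed
\end{proof}

From now on fix a prior and a sequence realizing it. A \emph{forward tree} is a complete $k$-ary tree with a given root label, in which the label of each $i$-child is drawn independently from $P_i$, given the label of its parent. The \emph{limit machine} $\M_\infty$ is built as follows, with all choices independent.
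\begin{enumerate}
\item For each $\ell\geq1$ and each sequence $(\alpha_1,i_1,\dots,\alpha_\ell,i_\ell)$, take a Poisson number of disjoint directed cycles with these labels and programs. The mean is $\ell^{-1}\prod_hP_{i_h}(\alpha_h,\alpha_{h+1})$, with indices modulo $\ell$.
\item Give each state labelled $\beta$ a Poisson number of new $i$-parents labelled $\alpha$, with mean $a_\alpha P_i(\alpha,\beta)/a_\beta$. Repeat this for the new states, forever. A cycle with the states so attached to it is its \emph{basin}.
\item Supply each missing $i$-child of a basin state as the root of a new forward tree, with label drawn from $P_i$.
\end{enumerate}
Take the states of a machine that reach, in at most $r$ steps, a directed cycle of length at most $r$. The \emph{$r$-core} is the labelled graph induced on everything reachable from these states in at most $r$ steps. The $r$-core of $\M_\infty$ is almost surely finite.

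\begin{lemma}\label{core}
The $\M_n$ can be coupled with $\M_\infty$ so that, for every $r$, their $r$-cores whp coincide.
\end{lemma}
\begin{proof}
A connected graph with more edges than vertices has $O(1/n)$ copies in $\M_n$ in expectation. So whp each component of the $r$-core has just one cycle. A sequence as in step 1 has $(1+o(1))\prod_hn_{\alpha_h}$ placements, each present with probability $\prod_hP^n_{i_h}(\alpha_h,\alpha_{h+1})/n_{\alpha_{h+1}}$, and a cycle can be started in $\ell$ places. Given finitely many disjoint cycles, exposing their neighbourhoods yields binomial numbers of new parents, with the limits in step 2, and new children as in step 3. Thus the joint factorial moments of the numbers of components of each shape converge to those for $\M_\infty$, as do those of the total number of components. The $r$-cores therefore converge in total variation. Couple the $r_n$-cores, for $r_n\to\infty$ slowly enough. \qed
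\end{proof}

We also use the basic theorem on branching processes \cite[Ch.~II]{Harris}, applied to the irreducible blocks of the mean matrix.\medskip

\noindent\textbf{Fact:} Let $Z_t$ be the size of generation $t$ in a Galton--Watson process with finitely many types, and put $\varrho=\limsup(\EE Z_t)^{1/t}$. If offspring numbers are bounded and $\varrho>1$, then $Z_t\to\infty$ with positive probability. If they are independent Poisson variables, the process survives with positive probability iff $\varrho>1$.

\section{Adding Loops Part 1: Counting Colourings}

\subsection{Phases}

A \emph{colour system} is a finite set $C$ of colours $\sigma$, each with a label $\lambda\sigma$, and a rule $\rho:\Lambda\times C^k\to C$ such that $\rho(\alpha,\dots)$ has label $\alpha$. A \emph{solution} on a machine is a map $c$ satisfying
\[
c(v)=\rho(\lambda v,c(f_1v),\dots,c(f_kv))
\]
at every state. Its \emph{profile} records, for each $\sigma$, the proportion of colour $\sigma$ among the states labelled $\lambda\sigma$.

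A \emph{phase} is a colour system with a distinguished solution $\kappa$ on $\M_\infty$ and on forward trees, where $\kappa(v)$ is a measurable function of the labelled graph reachable from $v$. Let $\xi_\sigma$ be the probability that a forward tree with root label $\lambda\sigma$ has root colour $\sigma$. Then
\begin{equation}\label{fix}
\xi_\sigma=\sum_{\rho(\lambda\sigma,\bar\sigma)=\sigma}\ \prod_{i=1}^kP_i(\lambda\sigma,\lambda\sigma_i)\,\xi_{\sigma_i}.
\end{equation}
Call $\sigma$ \emph{common} if $\xi_\sigma>0$ and \emph{rare} otherwise, and apply these words to states through their colours. For common $\sigma$, let $\theta(\bar\sigma\mid\sigma)$ be the summand for $\bar\sigma$ in \eqref{fix}, divided by $\xi_\sigma$. Let $\theta_i(\sigma,\sigma')$ be its $i$th marginal. The colours of a forward tree are generated from the root by the Markov kernel $\theta$, and almost surely all are common.

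A state is \emph{exceptional} if it has a rare child, and \emph{ordinary} otherwise. By \eqref{fix}, an ordinary state is common and the colours of its children have positive $\theta$-probability. So \emph{every rare state has a rare child}. It follows that a component of $\M_\infty$ with a rare state has an entirely rare cycle. It also follows that if a solution on $\M_n$ has at most $m$ rare states, its exceptional states lie in the $(m+1)$-core.

\begin{definition}
A \emph{description} consists of finitely many phases, a random choice $\iota$ among them that is a function of $\M_\infty$, and random colourings $c_n$ of $\M_n$, such that:
\begin{enumerate}[({D}1),leftmargin=*]
\item Whp $c_n$ is a solution for phase $\iota$. Its profile approaches that phase's $\xi$ in probability, and its number of rare states is tight.
\item For every $r$, whp $c_n$ agrees with that phase's $\kappa$ on the $r$-core.
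\item For every phase, every $m$ and every sequence $\varepsilon_n\to0$, the expected number of solutions on $\M_n$ with at most $m$ exceptional states and profile within $\varepsilon_n$ of $\xi$ is $O(1)$.
\item For every phase there is a nonnegative matrix $W$ of spectral radius less than one such that the expected number of rare cycles of length $\ell$ in $\M_\infty$ is at most $\operatorname{tr}(W^\ell)/\ell$.
\end{enumerate}
It \emph{captures} $\gamma$ if every phase has a set of colours such that, whp, the states satisfying $\gamma$ are exactly those whose colour lies in the set for $\iota$.
\end{definition}

By (D1) and Lemma~\ref{core}, the number of exceptional states of $c_n$ is tight. By (D1) and (D2), $\M_\infty$ almost surely has finitely many rare states in phase $\iota$, and whp they are exactly the rare states of $c_n$.

\subsection{Planting}

The colouring $c_n$ depends on the whole machine, so conditioning on it destroys independence. Condition (D3) lets us choose the colouring first instead. This is the planting trick of random constraint satisfaction \cite{ACO}.

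Fix a phase, a map $c$ with profile within $\varepsilon_n$ of $\xi$, a set $X$ of at most $m$ states, and the edges out of $X$. A \emph{planted machine} is $\M_n$ conditioned on $c$ being a solution with exceptional set $X$ and with these edges. In it the ordinary states act independently. Each draws the colours of its children from a kernel $\theta^n$, and then draws each child uniformly from its colour class. Here $\theta^n\to\theta$, and the two have the same support. Our estimates for planted machines will be uniform once $m$ and $(\varepsilon_n)$ are fixed.

\begin{lemma}\label{plant}
Assume (D1) and (D3), for any random choice $\iota$. For every $\varepsilon>0$ there are $m$, $(\varepsilon_n)$ and $b$ such that, for large $n$, every phase $j$ and every property $E$ of coloured machines,
\[
\PP(\iota=j\text{ and }(\M_n,c_n)\text{ has }E)\leq\varepsilon+b\sup\PP(E).
\]
The supremum is over the planted machines for $j$.
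\end{lemma}
\begin{proof}
Choose $m$ and $\varepsilon_n$ so that, with probability at least $1-\varepsilon$, $c_n$ is one of the solutions counted in (D3). Take a union bound over $c$, $X$ and the edges out of $X$. The probabilities of the conditioning events sum to the expectation in (D3). \qed
\end{proof}

So whatever is true whp, or tight, in planted machines is also so in $(\M_n,c_n)$.

We next count ways of refining a planted colouring. Let $\YY$ be a finite set of \emph{marks} and let $g:C\times\YY^k\to\YY$. A \emph{marking} is a map $Y$ such that $Y(v)=g(c(v),Y(f_1v),\dots,Y(f_kv))$ at every ordinary state. Its profile $z$ gives, for each common $\sigma$, the proportion $z_{\sigma,y}$ of mark $y$ among the ordinary states of colour $\sigma$. Put
\[
\Phi(z)_{\sigma,y}=\sum_{\bar\sigma}\theta(\bar\sigma\mid\sigma)\sum_{g(\sigma,\bar y)=y}\ \prod_iz_{\sigma_i,y_i}.
\]
Fixed points of $\Phi$ are understood to consist of one probability vector for each common colour. All norms are $\ell^1$-norms.

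Given a fixed point $z^*$, divide its zero coordinates into two sets $I_1$ and $I_2$. Let $N_h$ count the ordinary states whose colour and mark lie in $I_h$. Let $J$ be the $I_2\times I_2$ block of the Jacobian $D\Phi(z^*)$. Let $U_0$ be the space of vectors that vanish on $I_1\cup I_2$ and sum to zero over each colour.

\begin{lemma}\label{count}
The following hold in planted machines.
\begin{enumerate}[(a)]
\item For every $\varepsilon>0$, whp every marking has $|\Phi(z)-z|<\varepsilon$.
\item Suppose $D\Phi(z^*)$ fixes no nonzero vector of $U_0$, and $J$ fixes no nonzero nonnegative vector. Then there are $\delta,\eta>0$ such that, for all $m$ and $b$, the expected number of markings with $|z-z^*|\leq\delta$, $N_1\leq b$ and $N_2\geq r$ is $O(e^{-\eta r})$. The implied constant depends on $m$ and $b$, but not on $r$ or on large $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are boundedly many choices of $Y$ on $X$, so fix one. Let $\Phi_n$ be $\Phi$ with $\theta^n$ in place of $\theta$, and let $n_\sigma$ count the ordinary states of colour $\sigma$. For a fixed map $Y$ with profile $z$, the values $g(c(v),Y(f_1v),\dots)$ at ordinary states are independent. Their law on colour $\sigma$ is $G_\sigma$, where $G=\Phi_n(z)+O(1/n)$ depends only on $z$.

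The expected number of markings with profile $z$ is therefore the probability that, for each $\sigma$, $n_\sigma$ independent draws from $G_\sigma$ have empirical distribution $z_\sigma$. This equals $\Pi(z)\exp(-\sum_\sigma n_\sigma\mathrm{KL}(z_\sigma\|G_\sigma))$, where $\Pi(z)$ is the same probability with $z$ in place of $G$ and $\mathrm{KL}$ is relative entropy. We have $\mathrm{KL}(x\|x')\geq\sum_y(\sqrt{x_y}-\sqrt{x'_y})^2$. So by Cauchy--Schwarz, for any set $I$ of coordinates, the expected number is at most
\begin{equation}\label{hell}
\Pi(z)\exp\left(-\eta_0\,n\,\frac{|z_I-G_I|^2}{|z_I|+|G_I|}\right),
\end{equation}
where $\eta_0>0$ is a constant and $0/0=0$. There are polynomially many profiles and $\Pi(z)\leq1$, so taking all the coordinates proves (a).

For (b), write $z_2$ and $G_2$ for the $I_2$-parts. Since $\Phi(z^*)=z^*$, every monomial in an $I_2$-coordinate of $\Phi$, and hence of $\Phi_n$, contains a variable from $I_1\cup I_2$. The $I_1$-variables are $O(1/n)$, so
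\[
G_2=Jz_2+O\big((\delta+o(1))|z_2|\big)+O(1/n),
\]
where the first implied constant depends only on $\Phi$. By compactness there is $\eta_1>0$ with $|z_2-Jz_2|\geq2\eta_1|z_2|$ for all nonnegative $z_2$. For small $\delta$ this gives $|z_2-G_2|\geq\eta_1|z_2|-O(1/n)$, while $|G_2|=O(|z_2|)+O(1/n)$. Take the geometric mean of \eqref{hell} for $I_2$ and for all the coordinates. Stirling's formula gives $\Pi(z)=O(n^{-d/2})$ with $d=\dim U_0$. So for some $\eta>0$ the expected number of markings with profile $z$ is
\[
O\Big(n^{-d/2}\,e^{-2\eta N_2}\,e^{-\eta n|z-\Phi_n(z)|^2}\Big).
\]

Fix the counts in $I_1\cup I_2$. The remaining profiles form part of a lattice, parallel to $U_0$, with spacing at least $1/n$. Because $\mathrm{Id}-D\Phi(z^*)$ is injective on $U_0$, for small $\delta$ the map $z\mapsto z-\Phi_n(z)$ shrinks distances between them by at most a constant factor. Hence for each $h\geq1$, only $O((h\sqrt n)^d)$ of them have $|z-\Phi_n(z)|\leq h/\sqrt n$. Summing over them leaves $O(e^{-2\eta N_2})$. The number of choices of the counts is polynomial in $N_2$, and (b) follows. \qed
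\end{proof}

\section{Adding Loops Part 2: Convergence}

Suppose a description captures $\psi$ and the formulas tested in $\pi$. We refine it to capture $\langle\pi\rangle\psi$. We work in one phase, on the event that $\iota$ selects it.

Turn $\pi$ into a finite automaton with a set $Q$ of locations and initial location $q_0$. Colours decide the tests, so these can be absorbed into the transitions. This gives sets $B_\sigma\subseteq Q$ and relations $T_{\sigma,i}\subseteq Q\times Q$, used as follows. A \emph{pair} $(v,q)$ has an edge to $(f_iv,q')$ when $(q,q')\in T_{c(v),i}$. It is \emph{final} if $q\in B_{c(v)}$, and \emph{accepted} if it has a path to a final pair. Whp $\langle\pi\rangle\psi$ holds at exactly those $v$ for which $(v,q_0)$ is accepted. The sets $Y(v)=\{q:(v,q)\text{ is accepted}\}$ form a marking for
\[
g(\sigma,\bar y)=B_\sigma\cup\bigcup_iT_{\sigma,i}^{-1}(y_i).
\]

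A \emph{kind} is a common colour together with a location, and the kind of $(v,q)$ is $(c(v),q)$. For a set $L$ of kinds, put $L_\sigma=\{q:(\sigma,q)\in L\}$. An \emph{$L$-pair} is a pair whose kind is in $L$, and an \emph{$L$-path} consists of $L$-pairs. A path is \emph{simple} if it repeats no pair. For a kind $e=(\sigma,q)$ we write $z(e)=\sum_{y\ni q}z_{\sigma,y}$.

Let $H$ be the graph on kinds with an edge from $(\sigma,q)$ to $(\sigma',q')$ when, for some $i$, $\theta_i(\sigma,\sigma')>0$ and $(q,q')\in T_{\sigma,i}$. Every step from a pair at an ordinary state follows an edge of $H$. A \emph{class} is a strongly connected component of $H$.

Give a word $\sigma_0i_1\sigma_1\dots i_t\sigma_t$ the weight $\prod_h\theta_{i_h}(\sigma_{h-1},\sigma_h)$. For a class $K$, let $w_t$ be the total weight of the words of length $t$ that carry some $K$-path. Call $K$ \emph{supercritical} if $\limsup w_t^{1/t}>1$. The same growth then holds when the first or the last kind of the path is prescribed, since a connecting path of bounded length can be attached at either end.

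Define a matrix $J_K$, indexed by the $(\sigma,y)$ with $\emptyset\neq y\subseteq K_\sigma$. Its entry in row $(\sigma,y)$ and column $(\sigma',y')$ is the sum of $\theta_i(\sigma,\sigma')$ over those $i$ with $y=K_\sigma\cap T_{\sigma,i}^{-1}(y')$. Column $(\sigma',y')$ of $J_K^t$ sums to the weight of the words carrying a $K$-path that ends in $\{\sigma'\}\times y'$. So if $K$ is supercritical, every column sum of $J_K^t$ is unbounded in $t$. Otherwise $J_K$ has spectral radius at most one.

Finally, call $L$ \emph{admissible} if, for some collection of supercritical classes, $L$ is the set of kinds with an $H$-path to a final kind or to one of these classes.

\subsection{How Many Pairs Are Accepted}

\begin{lemma}\label{gap}
There is $\delta>0$ with the following property. Let $L_n$ be the set of kinds with at least $\delta n$ accepted pairs at ordinary states. Then whp $L_n$ is admissible, and the number of accepted pairs that are not $L_n$-pairs is tight.
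\end{lemma}
\begin{proof}
By Lemma~\ref{plant} we may work in a planted machine and count only pairs at ordinary states. Let $z$ be the profile of $Y$. A final kind has $z(e)=1$. If $H$ has an edge from $e$ to $e'$, Lemma~\ref{count}(a) gives $z(e)\geq\theta_{\min}z(e')-o(1)$ whp, where $\theta_{\min}$ is the least positive value of the $\theta_i$. So having linearly many accepted pairs passes backwards along $H$.

We treat the classes $K$ in order, starting from the sinks of $H$. We show that, outside an event of arbitrarily small probability, $K$ is either \emph{small}, with boundedly many accepted pairs, or \emph{large}, with at least $\delta_Kn$ of each kind. The bound may depend on the error probability and on $m$, but $\delta_K$ will not.

If $K$ contains a final kind or leads to a large class, it is large. Otherwise let $D$ be the set of kinds outside $K$ that are reachable from $K$. Then $E=K\cup D$ is closed under successors and contains no final kind. We may assume there are at most $b$ accepted $D$-pairs.

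Suppose $K$ is not supercritical. A simple accepting path from a $K$-pair stays in $E$ while it is at ordinary states, so it reaches $X$. Before that it consists of $K$-pairs followed by at most $b$ $D$-pairs. To any fixed depth, the states leading to $X$ through ordinary states converge to a Galton--Watson forest. In it a state of common colour $\sigma'$ has a Poisson number of $i$-parents of colour $\sigma$, with mean $d_\sigma\theta_i(\sigma,\sigma')/d_{\sigma'}$, where $d_\sigma=a_{\lambda\sigma}\xi_\sigma$. For each state within $b+1$ steps of $X$, the states with a $K$-path to it form a Poisson branching process, whose mean matrix is similar to the transpose of $J_K$. By the Fact, these finitely many processes die out. So $K$ is small.

Suppose $K$ is supercritical. The map $v\mapsto Y(v)\cap E_{c(v)}$ is a marking for the rule $E_\sigma\cap g(\sigma,\bar y)$, which has a fixed point $z^*$ concentrated on the mark $\emptyset$. Let $I_2$ be the index set of $J_K$, and let $I_1$ contain the other zero coordinates. Then $U_0=0$, $J=J_K$ and $N_1\leq b$. As the column sums of $J_K^t$ are unbounded, $J_K$ fixes no nonzero nonnegative vector. Lemma~\ref{count}(b) gives a constant $\delta'>0$ such that the probability of $N_1\leq b$ and $r\leq N_2\leq\delta'n$ is $O(e^{-\eta r})$. So $K$ is small or large.

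The large classes include the final kinds and are closed under predecessors. Each leads to a final kind or to a large supercritical class. Their union is therefore admissible. Take $\delta=\min_K\delta_K$. \qed
\end{proof}

For admissible $L$, define $Y^L$ on $\M_\infty$ and on forward trees, using the colouring $\kappa$. Put $q\in Y^L(v)$ if $(v,q)$ has a path to a final pair, or has an infinite simple path that eventually consists of $L$-pairs. Then $Y^L$ obeys the rule $g$ everywhere. Where only common states are reachable from $v$, we have $Y^L(v)\subseteq L_{\kappa(v)}$, since $L$ contains the final kinds and is closed under predecessors.

Let $z^L$ be the law of $Y^L$ at the root of a forward tree, given the root's colour. It is a fixed point of $\Phi$. Put $I_1=\{(\sigma,y):y\not\subseteq L_\sigma\}$, and let $I_2$ contain the other zero coordinates of $z^L$.

\begin{lemma}\label{forward}
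The point $z^L$ is the only fixed point $z$ of $\Phi$ with $\{e:z(e)>0\}=L$. It satisfies the hypotheses of Lemma~\ref{count}(b), and its block $J$ has spectral radius less than one.
\end{lemma}
\begin{proof}
Start from an $L$-pair with location $q$ at the root of a forward tree. Give each node reached by an $L$-path a type, consisting of its colour and the set of locations in which it is reached. These nodes form a Galton--Watson process. Let $Z_t$ be the size of generation $t$, and let $F_t$ be the event that a final pair is reached at depth less than $t$.

From every type there is a positive probability that a final pair is reached or $Z_t\to\infty$. Indeed, we can follow an $H$-path to a final kind or to a supercritical class in $L$, and in the second case apply the Fact. In particular $z^L(e)>0$ for all $e\in L$. By L\'evy's zero-one law, one of the two outcomes occurs almost surely on survival. Bounded convergence now gives, for $0<s<1$,
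\begin{equation}\label{pivot}
\EE\big[Z_t\,s^{Z_t-1};\ \text{not }F_t\big]\to0.
\end{equation}

Let $z$ be a fixed point as in the statement, and choose $s$ with $z(e)\geq1-s$ on $L$. Given the colours, mark the nodes at depth $t$ independently according to $z$, and compute the marks above them by $g$. The root's mark has law $\Phi^t(z)=z$. It contains $q$ if $F_t$ holds. If $F_t$ fails, it omits $q$ when $Z_t=0$, and otherwise omits $q$ with conditional probability at most $s^{Z_t}$. The events `$F_t$ or $Z_t\geq1$' decrease to the event that $q\in Y^L$ at the root. By \eqref{pivot}, the root's mark converges in probability to $Y^L$. So $z=z^L$.

Let $U_L$ be the space of vectors that vanish on $I_1$ and sum to zero over each colour. It is invariant under $D\Phi(z^L)$. It is spanned by the differences $x$ of the unit vectors at $(\sigma,y)$ and $(\sigma,y')$, with $y,y'\subseteq L_\sigma$. The vector $D\Phi(z^L)^tx=D(\Phi^t)(z^L)x$ is the expected sum, over the nodes $u$ of depth $t$ and colour $\sigma$, of the change at the root when the mark of $u$ is changed from $y'$ to $y$. This change affects $q$ only if $F_t$ fails, $u$ is one of the $Z_t$ nodes, and none of the other $Z_t-1$ has a mark containing a location in which it is reached. By \eqref{pivot}, $D\Phi(z^L)^t\to0$ on $U_L$, which contains $U_0$.

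For $x\in U_L$, the $I_2$-part of $D\Phi(z^L)x$ is $Jx_{I_2}$, by the observation about monomials in the proof of Lemma~\ref{count}. Every vector on $I_2$ is such an $x_{I_2}$. Hence $J^t\to0$. \qed
\end{proof}

For each admissible $L$ we form a new phase. Its colours are $C\times2^Q$, its rule combines $\rho$ and $g$, and its distinguished solution is $(\kappa,Y^L)$. For common $\sigma$, the colour $(\sigma,y)$ has probability $\xi_\sigma z^L_{\sigma,y}$. The new colouring of $\M_n$ is $(c_n,Y)$. For now we select the new phase by $(\iota,L_n)$, arbitrarily if $L_n$ is not admissible.

\begin{lemma}\label{three}
The new phases satisfy (D1), (D3) and (D4).
\end{lemma}
\begin{proof}
By Lemmas~\ref{plant}, \ref{count}(a) and~\ref{gap}, whp the profile $z$ of $Y$ has $|\Phi(z)-z|=o(1)$, with $z(e)\geq\delta$ on $L_n$ and $z(e)=o(1)$ elsewhere. Compactness and Lemma~\ref{forward} give $|z-z^{L_n}|\to0$ in probability. Now $N_1$ is tight by Lemma~\ref{gap}, so $N_2$ is tight by Lemmas~\ref{count}(b) and~\ref{plant}. This proves (D1).

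The first component of a new solution counted in (D3) is an old solution of the sort counted there. Conditional on any such old solution, Lemma~\ref{count}(b) with $r=0$ bounds the expected number of second components. This proves (D3).

For (D4), consider a cycle that is rare in the new phase but not in the old. Its component has only old common colours, so the cycle's new colours lie in $I_2$. In any phase, put
\begin{equation}\label{R}
R(\tau,\tau')=\sum_iP_i(\lambda\tau,\lambda\tau')\sum_{\substack{\rho(\lambda\tau,\bar\tau)=\tau\\ \tau_i=\tau'}}\ \prod_{l\neq i}P_l(\lambda\tau,\lambda\tau_l)\,\xi_{\tau_l}.
\end{equation}
The children of a cycle that lie off it are roots of independent forward trees. So the expected number of cycles of length $\ell$ that can be coloured from $I_2$ in accordance with the new rule is at most $\ell^{-1}\sum\prod_hR(\tau_h,\tau_{h+1})$, summed over $I_2^\ell$. For $\tau=(\sigma,y)$ and $\tau'=(\sigma',y')$ in $I_2$, the definition of $\theta$ gives $R(\tau,\tau')=\xi_\sigma J_{\tau\tau'}/\xi_{\sigma'}$. The bound is therefore $\operatorname{tr}(J^\ell)/\ell$. Replace $W$ by $W\oplus J$. \qed
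\end{proof}

\subsection{Which Pairs Are Accepted}

It remains to prove (D2) and to recover $L_n$ from $\M_\infty$.

\begin{lemma}\label{long}
For all $r$ and $\varepsilon>0$ there is $t$ such that, with probability at least $1-\varepsilon-o(1)$, every pair in the $r$-core of $\M_n$ that starts a simple $L_n$-path of length $t$ is accepted.
\end{lemma}
\begin{proof}
By Lemmas~\ref{three} and~\ref{plant} we may work in a planted machine for the \emph{new} phase of some $L$. Call an $L$-pair $(v,q)$ \emph{rejected} if $q$ is absent from the second component of the colour of $v$. Successors of unaccepted pairs are unaccepted. So it suffices to bound the probability that a core state $v$ starts a simple path of $t$ rejected pairs.

Membership of $v$ in the core is shown by a connected graph that has at most $3r$ edges and contains a cycle. If all its edges leave ordinary states, call it a \emph{witness} for $v$. Otherwise take as witness a path in it, ignoring directions, from $v$ to the fixed set of members and children of $X$, using only edges that leave ordinary states. Any $h$ prescribed edges out of ordinary states are present with probability $O(n^{-h})$. In both cases a witness has at least as many edges as freely chosen states. So the expected number of witnesses is $O(1)$, independently of $t$.

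Fix a witness, with state set $V$, and condition on all edges out of $V$. A simple path has at most $|Q||V\cup X|$ pairs at $V\cup X$. So a simple path of $t$ rejected pairs from $v$ has a segment of length $t'$ that avoids $V\cup X$ and starts at one of its boundedly many children. Here $t'\to\infty$ with $t$. For a given starting state, the existence of such a segment is independent of the conditioning. Its probability is asymptotically at most the probability that a forward tree, with the appropriate common root colour, has a path of $t'$ rejected pairs from the root. This tends to zero with $t'$ by K\"onig's lemma, because a pair with an infinite $L$-path belongs to $Y^L$. Sum over the witnesses. \qed
\end{proof}

Call a state $v$ of $\M_\infty$ \emph{$L$-deviant} if it is rare in the old phase or $Y^L(v)\not\subseteq L_{\kappa(v)}$. Call an admissible $L$ \emph{closed} if only finitely many states are $L$-deviant.

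\begin{lemma}\label{identify}
For every $r$, whp $Y=Y^{L_n}$ on the $r$-core. Almost surely there is a least closed admissible set, and whp it is $L_n$.
\end{lemma}
\begin{proof}
By Lemma~\ref{core} and the old (D2), any finite part of $\M_\infty$ is whp present in $\M_n$ with the same old colours. Membership of a pair in $Y^L$ is shown by a finite path leading to a final pair or to the start of an infinite simple $L$-path. With probability as near one as we like, a fixed larger core contains such paths for all $L$ and all such pairs in the $r$-core. Applying Lemma~\ref{long} to that core gives $Y^{L_n}\subseteq Y$ on the $r$-core whp.

For the converse we use the following claim.
\begin{quote}
$(*)$ Fix $r$, $b$ and an admissible $L$. Whp, if a pair in the $r$-core has a simple accepting path in $\M_n$ on which all but at most $b$ pairs are $L$-pairs, then it belongs to $Y^L$.
\end{quote}
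Take a pair outside $Y^L$. By K\"onig's lemma, only finitely many simple paths from it in $\M_\infty$ have at most $b$ pairs that are not $L$-pairs. None reaches a final pair. Whp these paths and their one-step extensions look the same in $\M_n$, which proves $(*)$. With Lemma~\ref{gap}, it gives $Y\subseteq Y^{L_n}$ on the $r$-core whp.

This proves the first assertion. It follows that the number of $L_n$-deviant states in any fixed core is whp at most the number of new rare states of $\M_n$. The latter is tight and does not depend on the core. So whp $L_n$ is closed.

Now let $L$ be admissible, and suppose some kind $e$ lies in $L_n\setminus L$. Fix $t$. Let $X$ be the old exceptional set. At the cost of an arbitrarily small probability, assume $|X|\leq m$. The states that reach $X$ within $t$ steps lie in a fixed core. So whp some accepted pair of kind $e$ is not at such a state. Take a simple accepting path from this pair.

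A \emph{run} is a maximal segment of the path that lies at ordinary states and has no $L$-pair. The complement of $L$ is closed under successors and has no final kind, so every run is followed by a pair at $X$. The first run has at least $t$ pairs. Take the last run with at least $t$ pairs, and let $x$ be the pair after it. From $x$ onwards, at most $m|Q|(t+1)$ pairs are not $L$-pairs. By $(*)$, whp $x$ belongs to $Y^L$. The $t$ pairs before $x$ lie in a fixed core, so they too are present in $\M_\infty$ and belong to $Y^L$. Thus $\M_\infty$ has at least $t/|Q|$ states that are $L$-deviant.

The probability that $L$ is closed and has so many deviant states tends to zero as $t\to\infty$. Hence whp $L_n$ is contained in every closed admissible set. The existence of a least such set does not depend on $n$, so it has probability one. \qed
\end{proof}

\begin{theorem}\label{main}
Let $(\M_n)$ realize a prior, and let $\gamma$ be a PDL$^\Box$-formula.
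\begin{enumerate}[(a)]
\item The probability that $\gamma$ holds at a given state labelled $\alpha$ tends to a limit $\mu_\infty(\alpha,\gamma)$, which is the same for all sequences realizing the prior.
\item The proportion of states satisfying $\gamma$ converges in distribution to a random variable with finitely many values.
\item There is $\delta>0$ such that the number $N_n$ of these states satisfies
\[\lim_{r\to\infty}\limsup_n\PP(r<N_n<\delta n)=0.\]
\end{enumerate}
\end{theorem}
\begin{proof}
We build a description capturing the subformulas of $\gamma$, tests included, one at a time. For atomic formulas take a single phase whose colours are the labels. Boolean connectives require no change. For $\langle\pi\rangle\psi$ use Lemmas~\ref{three} and~\ref{identify}, selecting the new phase by the least closed admissible set.

For $\Diamond\psi$, let $D$ be the set of colours representing $\psi$ in a phase. If $D$ contains a common colour, then $\Diamond\psi$ holds whp when that phase is selected. Otherwise, whp it holds iff $\M_\infty$ has a state with colour in $D$, because the two machines have the same rare states. Split the phase into two copies, selected by this event.

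Let $D_j$ represent $\gamma$ in phase $j$ of the resulting description, and let $\xi^j$ be that phase's vector of probabilities. Parts (b) and (c) follow from (D1), according as $D_\iota$ does or does not contain a common colour. States with the same label are exchangeable. So the probability in (a) is the expected proportion of states labelled $\alpha$ that satisfy $\gamma$, and it tends to
\begin{equation}\label{limit}
\mu_\infty(\alpha,\gamma)=\sum_j\PP(\iota=j)\sum_{\sigma\in D_j,\ \lambda\sigma=\alpha}\xi^j_\sigma.
\end{equation}
The phases and $\iota$ were defined from the prior alone. \qed
\end{proof}

\section{Evaluating the Limits}

Now let the entries of the prior be real algebraic numbers. The phases can then be constructed effectively, using Tarski's decision procedure \cite{Tarski}. Supercriticality is a condition on the spectral radius of $J_K$, and Lemma~\ref{forward} characterizes $z^L$ by polynomial equations and inequalities. In particular every $\xi^j$, and every matrix $W$ in (D4), is algebraic and can be computed. It remains to find $\PP(\iota=j)$.

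Fix a phase $j$ of the last description. In this section `rare' refers to $j$. A state rare in an earlier phase leading to $j$ is also rare in $j$. Up to a null set, $\iota=j$ is the conjunction of the following conditions, each stated in the appropriate phase leading to $j$.
\begin{itemize}
\item There are finitely many rare states.
\item For each splitting at a $\Diamond$: no state has a colour in $D$, or the negation of this.
\item For each $\langle\pi\rangle$, with chosen set $L$: the set $L$ is closed, and each admissible $L'\subsetneq L$ is not closed.
\end{itemize}

Extend the colours of $j$ by recording all these $Y^{L'}$. This gives a phase with vector $\hat\xi$. That vector is the only solution of \eqref{fix}, in probability vectors, that has the right marginals for $j$ and for the phase of each $L'$. Indeed, any such solution defines a random coloured forward tree. Each marginal colouring has the same joint law with the labels as the corresponding distinguished solution, which is a function of the labels. So it equals that solution almost surely. Hence $\hat\xi$ too is algebraic and can be computed.

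With extended colours, the trees that make up a basin are Poisson branching processes. A state of colour $\tau'$ has on average
\[
M(\tau',\tau)=a_{\lambda\tau}R(\tau,\tau')/a_{\lambda\tau'}
\]
parents of colour $\tau$ off the cycle, where $R$ is given by \eqref{R} for the extended phase.

We record a cycle as a word, with one letter for each state. The letter lists the state's extended colour $\tau$, the index $i$ of its edge along the cycle, the next label $\beta$, and the extended colours $\tau_l$ of its other children. Its weight is
\[
P_i(\lambda\tau,\beta)\prod_{l\neq i}P_l(\lambda\tau,\lambda\tau_l)\,\hat\xi_{\tau_l}.
\]
We keep the letters of positive weight and write $\omega$ for the vector of weights. Let $\RR$ be the set of nonempty words which, read cyclically, have matching labels and whose cycle colours are the distinguished ones and are rare. With one commuting variable for each letter, put
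\[
\zeta(x)=\exp\sum_{w\in\RR}\frac{x_{w_1}\cdots x_{w_{|w|}}}{|w|}.
\]

\begin{lemma}\label{zeta}
The language $\RR$ is regular, and an automaton for it can be constructed. The series $\zeta$ is a rational function over $\mathbb{Q}$, and converges on a neighbourhood of the polydisc with radii $\omega$.
\end{lemma}
\begin{proof}
A pair on the cycle belongs to $Y^L$ iff a path along the cycle takes it to a final pair, or to a pair just off the cycle that belongs to $Y^L$. Applied to each modality in turn, this determines the cycle colours from the other data in the letters. The condition is expressible in monadic second-order logic on words, so $\RR$ is effectively regular \cite{Buchi}.

The condition is unaffected by rotating a word or by replacing it with a power. So $uv\in\RR$ iff $vu\in\RR$, and $w\in\RR$ iff $w^h\in\RR$, for $h\geq1$. Berstel and Reutenauer \cite{BR} proved that for every regular language with these two properties, the series $\zeta$ (its generalized zeta function) is rational. Convergence follows from (D4). \qed
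\end{proof}

Consider any conjunction of unnegated conditions from the list above that includes the first. It says that no state has a colour in some set $D_1$, and only finitely many states have a colour in some set $D_2$. The colours in $D_1$ are rare. The set $D_2$ consists of the rare colours and the $L$-deviant colours for various $L$.

An $L$-deviant state has an $L$-deviant child. This is immediate if it is exceptional in the relevant old phase. Otherwise it holds because $L$ contains the final kinds and is closed under predecessors. So every state with colour in $D_2$ has a child with colour in $D_2$. Such states occur only in the basins of rare cycles, where they form trees rooted on the cycle.

Let $u(\tau)$ be the probability that the tree of this sort above a state of colour $\tau$ is finite and avoids $D_1$. Then $u=0$ on $D_1$ and $u=1$ outside $D_2$. On the remaining colours, $u$ is the least nonnegative solution of
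\begin{equation}\label{ext}
u(\tau')=\exp\sum_\tau M(\tau',\tau)\,(u(\tau)-1).
\end{equation}
Let $\omega u$ be obtained by multiplying the weight of each letter by $u$ of its cycle colour.

\begin{lemma}\label{void}
The conjunction has probability $\zeta(\omega u)/\zeta(\omega)$. This number can be computed to any precision.
\end{lemma}
\begin{proof}
The components with rare cycles form a Poisson process, of finite total intensity $\log\zeta(\omega)$. Those that respect the conjunction have intensity $\log\zeta(\omega u)$. The conjunction holds iff there are no others, which gives the formula.

By (D4), words longer than $r$ contribute at most $\operatorname{tr}(W^{r+1}(\mathrm{Id}-W)^{-1})$ to either intensity. So it suffices to approximate $u$. As in \cite{EY}, we first remove the coordinates equal to one. By the Fact, $u(\tau)=1$ iff the colours reachable from $\tau$ within $D_2$ avoid $D_1$ and the restriction of $M$ to them has spectral radius at most one. This is decidable.

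Write the remaining equations as $u=G(u)$. Iterating $G$ from $0$ gives lower bounds converging to $u$. Every nonnegative rational vector $x$ with $G(x)<x$ in all coordinates is an upper bound, and these vectors can be enumerated. Along the segment from $u$ to the all-ones vector, each coordinate of $G$ is constant or strictly convex, and ends at a value at most one. So $G(x)<x$ at every interior point of the segment, and hence at rational points arbitrarily close to $u$. \qed
\end{proof}

\begin{lemma}\label{zero}
It is decidable whether $\PP(\iota=j)>0$.
\end{lemma}
\begin{proof}
Let $D_1$ and $D_2$ come from the conditions that occur unnegated in $\iota=j$. Each negated condition demands a component with a rare cycle that has either (1) a state with colour in some set $D$, or (2) infinitely many $L'$-deviant states. The components with rare cycles have finite intensity. So $\PP(\iota=j)>0$ iff, for each demand, the components that meet it and respect $D_1$ and $D_2$ have positive intensity.

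Define the \emph{attainable} colours as follows. Start with the cycle colours of those words of $\RR$ whose cycle colours all avoid $D_1$. Then close under passing from $\tau'$ to any $\tau\notin D_1$ with $M(\tau',\tau)>0$. This set is computable by Lemma~\ref{zeta}. It contains every basin colour of a component that has a rare cycle and avoids $D_1$. Conversely, each attainable colour occurs, with positive intensity, in a basin that avoids $D_1$ and consists of just a cycle and a finite path into it. So demand (1) can be met iff $D$ contains an attainable colour.

Demand (2) can be met iff there is an attainable $L'$-deviant colour $\tau\notin D_2$ from which the branching process of $L'$-deviant states survives with positive probability. For sufficiency, take the cycle and path leading to $\tau$, and let the tree above $\tau$ grow freely. That tree has no colour in $D_2$, and hence none in $D_1$. For necessity, an infinite tree of $L'$-deviant states has an infinite branch. As $D_2$ occurs only finitely often, this branch contains a state with colour outside $D_2$ from which the process survives. Whether survival has positive probability is decidable, by the Fact. \qed
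\end{proof}

\begin{theorem}\label{compute}
There are algorithms which, given a prior with real algebraic entries, a label $\alpha$ and a PDL$^\Box$-formula $\gamma$, compute $\mu_\infty(\alpha,\gamma)$ to any prescribed precision and decide whether it is $0$ and whether it is $1$. The limit lies in the field generated by the real algebraic numbers and the least solutions of finitely many systems \eqref{ext} with algebraic coefficients.
\end{theorem}
\begin{proof}
By inclusion and exclusion over the negated conditions, $\PP(\iota=j)$ is a finite signed sum of the numbers in Lemma~\ref{void}. With \eqref{limit} and Lemma~\ref{zeta}, this gives the approximation algorithm and the closed form. The sum \eqref{limit} is positive iff, for some phase of positive probability, $D_j$ contains a common colour with label $\alpha$. Lemma~\ref{zero} decides this. To test for the value $1$, apply the same procedure to $\neg\gamma$. \qed
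\end{proof}

\begin{corollary}
Suppose Anne's programs are total and deterministic, the labels have positive limiting frequencies, and her cells have fixed probabilities and are determined by finitely many triples. Then for every PDL$^\Box$-formula $\gamma$, her credence $\mu(s,\gamma)$ at a state with a given label converges as the machine grows. If the frequencies and the probabilities of the cells are algebraic, one can compute the limit to any precision and decide whether it is $0$ or $1$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{cells} and Theorems~\ref{main} and~\ref{compute} to each cell of positive probability, and average. \qed
\end{proof}

\section{Conclusion}

We can now answer Anne's four questions. Let $A$ have frequency $a$, where $0<a<1$. In (i)--(iii) no class is supercritical, and the limit is the probability that $\M_\infty$ has no cycle on which the loop runs forever.

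Cycles of $\p$ of length $\ell$ have intensity $1/\ell$. So the limit in (i) is
\[
\exp\Big(-\sum_\ell a^\ell/\ell\Big)=1-a.
\]
Cycles spelling $(\p\q)^\ell$ also have intensity $1/\ell$, so (ii) has the same limit. In (iii), an odd cycle traps the loop when all its states satisfy $A$, and an even cycle does so when either of its alternating halves does. The limit is
\[
\exp\Big(-\sum_{\ell\text{ odd}}\frac{a^\ell}{\ell}-\sum_{h\geq1}\frac{2a^h-a^{2h}}{2h}\Big)=\frac{1-a}{1+a}.
\]
At $a=\frac12$ we obtain $\frac12$, $\frac12$ and $\frac13$. Testing will not help Anne here. The number of states from which a loop diverges is tight, so $o(n)$ tests at random states whp all succeed and leave these limits unchanged.

In (iv), the program $(\p\cup\q)^*$ gives one class, which is supercritical and has no final kind. The empty set is closed iff every $\p$-cycle of $A$-states has a finite basin. The formula is then false at almost all states, and otherwise it is true at almost all. Basins grow with Poisson offspring of mean $2$, so each of their trees is finite with probability $u=0.2031\ldots$, the least solution of $u=e^{2(u-1)}$. The limit is
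\[
1-\exp\Big(-\sum_\ell\frac{a^\ell(1-u^\ell)}{\ell}\Big)=1-\frac{1-a}{1-au}.
\]
At $a=\frac12$ this is $0.4434\ldots$, and it is transcendental by Lindemann's theorem.

Theorem~\ref{main} does not extend to the modal $\mu$-calculus, because of a discontinuity like that of the $k$-core \cite{PSW}. Take three unconstrained programs. Let $V$ be the greatest set of $A$-states each of which has at least two of its three children in $V$. If $a<\frac89$, then $a(3x^2-2x^3)<x$ on $(0,1]$, and finite unfoldings show that whp $|V|=o(n)$. For $a>\frac89$, compute $V$ by deleting offending states one at a time, exposing only edges into deleted states, and continue deleting arbitrarily if none offends. When $xn$ states remain, the number of $A$-states with at least two remaining children is binomial, with mean $(a(3x^2-2x^3)+o(1))n$. None of these has ever offended. At $x=\frac34$ their number whp exceeds $xn$, so the computation had already stopped, and $|V|\geq\frac34n$. Label frequencies that approach $\frac89$ slowly from alternate sides therefore give no limit.

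Two questions remain open. We have not shown that comparisons $\mu_\infty(\alpha,\gamma)\geq r$ are decidable for rational $r$ strictly between $0$ and $1$. That requires testing equalities among the numbers in Theorem~\ref{compute}. Nor have we treated cells defined by specifications of compound programs, which can require conditioning on exponentially unlikely events that do not factor over the states.

\end{document}
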